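# The $L_1$-norm Support Vector Machine Below Its Critical Penalty in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error bounds for the coefficients of the $L_1$-norm support vector machine (SVM) require the penalty $\lambda$ to exceed a sufficiently large multiple of $\sqrt{\log p/n}$. We determine what is estimated at smaller penalties, down to the hard-margin classifier, when $\log n\ll\log p\ll n$. The features are assumed to be bounded, jointly sub-Gaussian and standardized, with weakly correlated squares. They need not be independent, and no model is assumed for the labels. Under sparsity and non-degeneracy conditions on the population targets, there is a sharp transition at $\lambda_c=\sqrt{2L^*\log p/n}$, where $L^*$ is the minimal hinge risk. Above $\lambda_c$, the hinge risk minimizer is estimated at the near-oracle rate when $\lambda$ is of order $\lambda_c$. Below $\lambda_c$, the estimator is inconsistent for that target. Its entire coefficient vector instead approaches the minimizer of a Huberized hinge risk, whose smoothing width is determined by $\lambda$. The hard-margin classifier approaches the minimizer of the squared hinge risk. This yields both benign and harmful overfitting for maximum $L_1$-margin classification with dependent, non-Gaussian features.

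**Keywords:** benign overfitting, critical penalty, Huberized hinge loss, $L_1$-norm SVM, Riesz product, ultra-high dimension

## 1. Introduction

The $L_1$-norm SVM builds a classifier and selects features in a single linear program (Bradley and Mangasarian, 1998; Zhu et al., 2004). Its coefficients are read as measures of feature importance, so it matters what they estimate. Peng, Wang and Wu (2016) studied this question when the number of features $p$ may be exponential in a power of the sample size $n$. They bounded the distance to a $q$-sparse minimizer $\beta^*$ of the hinge risk by $O_p(\sqrt{q\log p/n})$. Dedieu (2019) and Alquier, Cottet and Lecué (2019) gave refinements and extensions.

These bounds need a penalty that dominates the empirical score at $\beta^*$. They say nothing about the rest of the regularization path, which is routinely computed when the penalty is tuned. The path ends at the maximum $L_1$-margin classifier, whose margin is the one approached by boosting with small steps (Rosset, Zhu and Hastie, 2004; Telgarsky, 2013).

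Precise results for this end of the path rely mainly on Gaussian comparison inequalities. Liang and Sur (2022) treated $p$ proportional to $n$. For $p\gg n$, Koehler et al. (2021) and Wang, Donhauser and Yang (2022) proved consistency of minimum $L_1$-norm interpolation in Gaussian regression. The work closest to ours is Stojanovic, Donhauser and Yang (2024). They obtained the rate $1/\sqrt{\log(p/n)}$ for the maximum $L_1$-margin classifier with isotropic Gaussian features and noisy halfspace labels. Chinot et al. (2022) allow non-Gaussian features, but their bounds vanish only if the fraction of corrupted labels does. Smoothed losses also have precedents. Moreau envelopes appear in the Gaussian generalization theory of Zhou et al. (2022), and Shamir (2022) connected the maximum $L_2$-margin classifier to a squared hinge loss. For the Lasso, a critical penalty level was studied by Bellec (2018).

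In this paper we identify the limit of the coefficient vector below the critical penalty. We assume that $\log p/\log n$ is large and that the features are bounded, jointly sub-Gaussian and standardized, with weakly correlated squares. The population target must be non-degenerate and have $L_1$ norm $o(\sqrt{n/\log p})$. Under these conditions we prove the following.

- Below $\lambda_c=\sqrt{2L^*\log p/n}$, the coefficients approach the minimizer of a Huberized hinge risk in Euclidean norm, although far more than $n/\log p$ of them are nonzero (Theorem 4).
- If $\beta^*$ is non-degenerate, this limit is bounded away from $\beta^*$, while the near-oracle bound holds at $(1+\eta)\lambda_c$ for each fixed $\eta>0$. The constant in $\lambda_c$ is therefore exact (Theorem 5).
- The hard-margin classifier estimates the squared hinge minimizer. It can be Bayes consistent while fitting every noisy label. It can also converge to a suboptimal rule when $\beta^*$ gives the Bayes rule (Section 4).

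To our knowledge, these are the first consistency results for $L_1$ interpolation at a constant noise level that assume neither Gaussian nor independent features.

The proof replaces Gaussian comparison by two uses of Riesz products. A product over the observations gives an explicit, nearly optimal solution. Its analysis uses a truncation familiar from importance sampling (Chatterjee and Diaconis, 2018). A product over the features then shows that all nearly optimal solutions are close to it. This second step is a second-order refinement of the random sparsification argument of Maurey (see Pisier, 1981) and Schapire et al. (1998).

Section 2 defines the estimator. Section 3 gives the main results, Section 4 applies them to interpolation, and Section 5 discusses their limits. Proofs are in Appendix A, and Appendix B verifies the conditions in a class of examples.

## 2. $L_1$-norm support vector machine

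Let $(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be independent copies of $(X,Y)$, where $Y\in\{-1,1\}$ and $X=(1,X_1,\dots,X_p)^T$. Put $Z=YX$. We write $\beta=(\beta_0,\beta_-^T)^T$, so that $\beta_-$ is the vector of slopes. The sample average is denoted by $P_n$. The index $i$ always refers to observations, and $j,k,l$ to features.

For $\lambda>0$, the $L_1$-norm SVM $\widehat\beta(\lambda)$ is any minimizer of
$$P_n(1-Z^T\beta)_++\lambda\|\beta_-\|_1 .$$
We write $\widehat\beta(0)$ for the hard-margin version, which minimizes $\|\beta_-\|_1$ subject to $Z_i^T\beta\ge1$ for all $i$. Set
$$\tau=\sqrt{2\log p/n}.$$
With the convention $\infty\cdot0=0$, both versions minimize the convex function
$$J_\lambda(\beta)=\frac\tau\lambda P_n(1-Z^T\beta)_++\tau\|\beta_-\|_1. \tag{1}$$

## 3. The coefficients below the critical penalty

### 3.1 Preliminaries

Let $L(\beta)=E(1-Z^T\beta)_+$, let $\beta^*$ minimize $L$, and put $L^*=L(\beta^*)$. For $0<h\le\infty$ define
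$$\chi_h(x)=\min(x_+,h),\qquad \ell_h(x)=\int_0^x\chi_h(s)\,ds .$$
Up to scale, $\ell_h$ is the Huberized hinge loss (Rosset and Zhu, 2007), and $\ell_\infty(x)=x_+^2/2$ is the squared hinge loss. Let $\beta_h$ minimize $E\ell_h(1-Z^T\beta)$ over $\mathbb R^{p+1}$. We assume that these minimizers exist, which is automatic if $P(Z^Tv<0)>0$ for every $v\ne0$. Write
$$r=1-Z^T\beta_h,\qquad \sigma_h^2=E\chi_h(r)^2 .$$
The first-order condition for $\beta_h$ is
$$E\{\chi_h(r)Z\}=0. \tag{2}$$

### 3.2 The tuning parameter and the smoothing width

We attach to each width $h$ the penalty
$$\lambda(h)=\tau\sigma_h/h,\qquad \lambda(\infty)=0,$$
and we define the critical penalty $\lambda_c=\tau\sqrt{L^*}$.

**Lemma 1.** *The function $\lambda(h)$ is continuous and nonincreasing, and tends to $0$ as $h\to\infty$. If $P(Z^T\beta^*=1)=0$, it tends to $\lambda_c$ as $h\downarrow0$. In that case every $\lambda\in[0,\lambda_c)$ equals $\lambda(h)$ for some $h\in(0,\infty]$.*

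### 3.3 Regularity conditions

Fix $K\ge2$. Unless indicated otherwise, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on $K$. The values of $c$ and $C$ may change from line to line. The distribution and the width $h$ may depend on $n$.

**(C1)** $|X_j|\le K$ for all $j$, and $E\exp\{(v^TX)^2/K^2\}\le2$ for every unit vector $v\in\mathbb R^{p+1}$.

**(C2)** $E\{\sum_{j=1}^pv_j(X_j^2-1)\}^2\le K$ for every unit vector $v\in\mathbb R^p$.

**(C3)** Let $\mathcal B=\{K^{-1}\le r\le\min(K,h-K^{-1})\}$. For all $v\in\mathbb R^{p+1}$ and $b\in\mathbb R$,
$$E\{I_{\mathcal B}(Z^Tv-b)^2\}\ge K^{-1}(\|v\|_2^2+b^2).$$

**(C4)** For a sufficiently small $\varepsilon_0$, the number $\varepsilon$ satisfies
$$\tau(1+\|\beta_h\|_1)+\sqrt{\log n/\log p}\le\varepsilon\le\varepsilon_0 .$$

**Remark 1.** Condition (C2) holds trivially for $\pm1$ features. For standardized features it bounds the covariance matrix of their squares. Condition (C3) says that $Z$ is non-degenerate in the region where $\ell_h$ is curved. It plays the role of the Hessian condition of Peng, Wang and Wu (2016), and it implies $\|\beta_h\|_2\le C$. So if $\beta_h$ is $q$-sparse, we can take $\varepsilon\to0$ whenever $q\log p=o(n)$ and $\log n=o(\log p)$. None of the conditions requires any feature to be independent of the label or of the other features.

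### 3.4 An error bound for $\widehat\beta(\lambda)$

Put $\sigma=\sigma_h$ and $a=\chi_h(r)/\sigma$. We check in Appendix A that (C1)–(C4) imply the following two properties.

**(P1)** $Ea^2=1$, $E(aZ)=0$, $E\exp(a^2/C)\le2$, and $\tau|a|\le C\varepsilon$.

**(P2)** $0<\sigma\le C$, $E(a^2ZZ^T)\succeq cI$, and $|a|\le C$ on $\mathcal B$. Moreover, $E\{I_{\mathcal B}(Z^Tv+da)^2\}\ge c(\|v\|_2^2+d^2)$ for all $v$ and $d$.

The next two lemmas use only these properties, conditions (C1) and (C2) for $Z$, and the inequality $\tau+\sqrt{\log n/\log p}\le\varepsilon\le\varepsilon_0$. The first shows that the values $a_i$ can be added to the training margins with almost no effect at a new observation.

**Lemma 2.** *With probability at least $1-C/n$, there is a vector $\bar u$ with $\bar u_0=0$ such that*
$$Z_i^T\bar u=a_i\ \ (1\le i\le n),\qquad \tau\|\bar u\|_1\le1+C\varepsilon,\qquad\|\bar u\|_2\le1/n .$$

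The second shows that every equally economical way of raising the margins also has a small Euclidean norm.

**Lemma 3.** *Fix $C_1>0$, and allow $C$ and $\varepsilon_0$ to depend on it. With probability at least $1-C/n$, every $u\in\mathbb R^{p+1}$ with $\|u\|_2\le1$ and*
$$\tau\|u_-\|_1\le C_1,\qquad \tau\|u_-\|_1-P_n(aZ^Tu)\le C_1\varepsilon,\qquad P_n\{I_{\mathcal B}|Z^Tu-\sigma a|\}\le C_1\varepsilon \tag{3}$$
*satisfies*
$$\|u\|_2+\big|\tau\|u_-\|_1-\sigma\big|\le C\varepsilon^{1/10}.$$

**Theorem 4.** *Let $0<h\le\infty$ and $\lambda=\lambda(h)$, and assume (C1)–(C4). With probability at least $1-C/n$, the minimum of $J_\lambda$ is finite, and every $\widehat\beta$ with $J_\lambda(\widehat\beta)\le\min J_\lambda+\varepsilon$ satisfies*
$$\|\widehat\beta-\beta_h\|_2\le C\varepsilon^{1/10},\qquad \big|\tau\|\widehat\beta_-\|_1-\sigma_h\big|\le C\varepsilon^{1/10},\qquad \|\widehat\beta\|_0\ge c\,\varepsilon^{-1/5}\frac n{\log p}.$$
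*In particular, these bounds hold for every solution $\widehat\beta(\lambda)$.*

Thus the estimator is $\beta_h$ plus a diffuse vector. The diffuse part carries almost all of the $L_1$ norm and almost none of the $L_2$ norm. It absorbs margin violations in the sample, which changes the loss that the remaining part minimizes.

### 3.5 Sharpness of the critical penalty

**Theorem 5.** *Assume (C1), (C2), $P(Z^T\beta^*=1)=0$, $L^*\ge K^{-1}$ and $\|\beta^*\|_2\ge K^{-1}$.*

*(a) Suppose that $\beta^*$ has at most $q\ge1$ nonzero slopes and that*
$$L(\beta^*+v)-L^*\ge K^{-1}\|v\|_2^2\quad\text{whenever }\|v\|_2\le K^{-1}. \tag{4}$$
*For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$, depending only on $K$ and $\eta$, with the following property. If $\lambda\ge(1+\eta)\lambda_c$ and $\lambda\sqrt q+\sqrt{\log n/\log p}\le c_\eta$, then with probability at least $1-C/n$,*
$$\|\widehat\beta(\lambda)-\beta^*\|_2\le C_\eta\lambda\sqrt q .$$

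*(b) Suppose that $\lambda=\lambda(h)$ and that (C3) and (C4) hold. Then with probability at least $1-C/n$,*
$$\|\widehat\beta(\lambda)-\beta^*\|_2\ge c .$$

Part (a) is the near-oracle bound of Peng, Wang and Wu (2016) with the constant in the penalty lowered to its critical value, and it follows from the usual cone argument. Part (b) shows that a smaller constant loses consistency altogether.

## 4. Application to interpolation in ultra-high dimension

### 4.1 The maximum $L_1$-margin classifier

For $h=\infty$, Theorem 4 says that the hard-margin classifier estimates the squared hinge minimizer. In the following case that target is explicit and (C3) is automatic.

**Corollary 6.** *Assume (C1), (C2) and $E(XX^T)\succeq K^{-1}I$. Let $\beta^\circ=\{E(XX^T)\}^{-1}E(YX)$. Suppose that $|X^T\beta^\circ|\le1-K^{-1}$ almost surely and that (C4) holds with $\beta^\circ$ in place of $\beta_h$. With probability at least $1-C/n$, the sample is separable and*
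$$\|\widehat\beta(0)-\beta^\circ\|_2\le C\varepsilon^{1/10}.$$
*If also $E(Y\mid X)=X^T\beta^\circ$, then on this event the error rate of $\operatorname{sign}\{X^T\widehat\beta(0)\}$ exceeds the Bayes error by at most $C\varepsilon^{1/10}$.*

Interpolation can also be harmful. Let the features be independent random signs, let $\log n\ll\log p\ll n$, and let
$$E(Y\mid X)=X_1\{0.1+0.8\,I(X_1=X_2=X_3)\}=0.3X_1+0.2X_2+0.2X_3+0.2X_1X_2X_3 .$$
The Bayes rule is $X_1$, with error $0.35$. It also minimizes the hinge risk pointwise, so $X^T\beta^*=X_1$. By Corollary 6, however, $X^T\widehat\beta(0)$ converges to $0.3X_1+0.2X_2+0.2X_3$. The hard-margin classifier therefore converges to the majority vote of three features, with error $0.375$. In this example the change of loss alters the set of important features.

### 4.2 Minimum $L_1$-norm interpolation in regression

Lemmas 2 and 3 also apply to a real response. The noise may be heteroscedastic and the linear model may be misspecified.

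**Corollary 7.** *Let $Y=X^T\beta^\circ+\xi$, where $|\xi|\le K$, $E(\xi X)=0$ and $E(\xi^2XX^T)\succeq K^{-1}I$. Assume (C1), (C2), and (C4) with $\beta^\circ$ in place of $\beta_h$. With probability at least $1-C/n$, the equations $X_i^T\beta=Y_i$ have a solution, and every solution with minimal $\|\beta_-\|_1$ satisfies $\|\beta-\beta^\circ\|_2\le C\varepsilon^{1/10}$.*

## 5. Conclusion and discussion

Under the stated conditions, the tuning parameter of the $L_1$-norm SVM determines which population quantity is estimated. The target is the hinge minimizer above $\lambda_c$, a Huberized hinge minimizer below $\lambda_c$, and the squared hinge minimizer at the end of the path.

We do not claim that the exponent $1/10$ is sharp, but some loss relative to the near-oracle rate is unavoidable. The linear program always has a solution with at most $n$ nonzero slopes. For that solution, the $L_1$ estimate in Theorem 4 and the Cauchy–Schwarz inequality force $\|\widehat\beta-\beta_h\|_2\ge c/\sqrt{\log p}$.

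Our bounds tend to zero only when $p$ grows faster than every power of $n$, and they require bounded features. They therefore do not contain the sharper Gaussian rates cited in Section 1. They also concern one penalty at a time, and they leave open the critical window $\lambda/\lambda_c\to1$.

## Appendix A: Technical Proofs

We use standard concentration inequalities, for which see Boucheron, Lugosi and Massart (2013). In particular, if $\xi$ is centered, $|\xi|\le b$ and $E\xi^2\le v$, then Bernstein's inequality gives
$$P\{|P_n\xi|>\sqrt{2vx/n}+bx/n\}\le2e^{-x}. \tag{5}$$
The inequality $\tau+\sqrt{\log n/\log p}\le\varepsilon$ implies $p\ge n^{1/\varepsilon^2}$ and $\log n/n\le\varepsilon^4$. We use these two facts without comment.

**Proof of Lemma 1.** Let $\mathcal K$ be the closed convex set of random variables $\alpha$ with $0\le\alpha\le1$ and $E(\alpha Z)=0$. Every $\alpha\in\mathcal K$ satisfies $E\alpha=E\{\alpha(1-Z^T\beta)\}$ for all $\beta$.

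For finite $h$, the variable $\alpha_h=\chi_h(r)/h$ belongs to $\mathcal K$ by (2), and it maximizes $\alpha r-h\alpha^2/2$ pointwise over $[0,1]$. It therefore maximizes $E\alpha-hE\alpha^2/2$ over $\mathcal K$. Equivalently, it is the $L_2$ projection of the constant $1/h$ onto $\mathcal K$. Since $0\in\mathcal K$, its norm $\sigma_h/h$ is continuous in $h$ and at most $1/h$. Adding the optimality inequalities at two values of $h$ shows that this norm is nonincreasing.

Put $r^*=1-Z^T\beta^*$ and $\alpha^*=I(r^*>0)$. If $P(r^*=0)=0$, then $L$ is differentiable at $\beta^*$. Hence $\alpha^*\in\mathcal K$ and $E\alpha^{*2}=E(\alpha^*r^*)=L^*$. Optimality of $\alpha_h$ gives
$$E(|\alpha^*-\alpha_h|\,|r^*|)=E\alpha^*-E\alpha_h\le h/2 .$$
So $\alpha_h\to\alpha^*$ in probability, and hence in $L_2$, as $h\downarrow0$. ∎

**Verification of (P1) and (P2).** Taking $(v,b)=(\beta_h,1)$ in (C3) gives $\|\beta_h\|_2^2\le K^3$. Taking $(v,b)=(0,1)$ gives $P(\mathcal B)\ge K^{-1}$, so $\sigma^2\ge K^{-3}$. By (2), $\sigma^2\le E\{\chi_h(r)r\}=E\chi_h(r)\le\sigma$, so $\sigma\le1$. Property (P1) now follows from (2), (C1), (C4) and $|a|\le|r|/\sigma$.

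On $\mathcal B$ we have $a=r/\sigma$, and therefore
$$K^{-1}\le a\le C,\qquad h/\sigma-a\ge K^{-1},\qquad Z^Tv+da=Z^T(v-d\beta_h/\sigma)+d/\sigma. \tag{6}$$
Together with (C3), these relations give (P2). ∎

Let $g=P_n(aZ)$ and $M=E(a^2ZZ^T)$. By (C1) and (P1), the operator norm of $M$ is at most $C$, so
$$\sum_lM_{kl}^2\le C\quad\text{for every }k. \tag{7}$$
Put $v_k=M_{kk}-1$ for $k\ge1$. By (C2), $\|v\|_2^2=E\{a^2\sum_kv_k(Z_k^2-1)\}\le C\|v\|_2$. Hence the set
$$\mathcal T=\{1\le k\le p:|M_{kk}-1|\le1/n\}$$
omits at most $Cn^2$ indices.

**Lemma 8.** *There is a constant $\eta_0>0$ such that the following hold with probability at least $1-C/n$. Parts (a) and (b) do not use (P2).*

*(a) $|g_k|\le(1+C\varepsilon)\tau$ for $k\in\mathcal T$, and $|g_k|\le C\varepsilon\tau$ for all other $k$, including $k=0$.*

*(b) The sample averages of $a^2$, $a^2Z_k^2$ and $I_{\mathcal B}Z_k^2$ are within $C\tau$ of their expectations, for all $k$.*

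*(c) The set $\mathcal A=\{k:|g_k|\ge(1-\eta_0)\tau\}$ is contained in $\mathcal T$, and $|M_{kl}|\le n^{-2}$ for distinct $k,l\in\mathcal A$.*

**Proof.** We have $|aZ_k|\le C\varepsilon/\tau$. Apply (5) with $x=\log p+\log n$ for $k\in\mathcal T$, and with $x=3\log n$ otherwise. A union bound gives (a). The variables in (b) have bounded sub-exponential norms, so (b) follows from the sub-exponential form of Bernstein's inequality.

By (7), at most $Cpn^4$ pairs of distinct indices in $\mathcal T$ have $|M_{kl}|>n^{-2}$. For each such pair, (P2) gives
$$E\{a^2(Z_k\pm Z_l)^2\}=2M_{kk}+2M_{ll}-E\{a^2(Z_k\mp Z_l)^2\}\le4-c .$$
Apply (5) with $x=\log p+5\log n$. With probability at least $1-C/n$, all these pairs satisfy $|g_k|+|g_l|\le(\sqrt{4-c}+C\varepsilon)\tau$. This is less than $2(1-\eta_0)\tau$ for a suitable $\eta_0\in(0,1/2)$. The inclusion $\mathcal A\subset\mathcal T$ follows from (a). ∎

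**Proof of Lemma 2.** Let $\vartheta=(1-C_0\varepsilon)\tau$, where $C_0$ is chosen below. Let $\zeta$ range over the $2|\mathcal T|\ge p$ signed features $\pm Z_k$ with $k\in\mathcal T$. Write $\operatorname{av}_\zeta$ for the average over them and $\zeta_i$ for the value of $\zeta$ at observation $i$. Define
$$\Pi_\zeta=\prod_{i=1}^n(1+\vartheta a_i\zeta_i).$$
By (P1), all factors lie in $[1-C\varepsilon,1+C\varepsilon]$, and $E\Pi_\zeta=1$. Steps 1 and 2 remain valid if one factor is omitted from the product.

*Step 1: truncation.* Let $Q$ be the law of the sample reweighted by $\Pi_\zeta$. Under $Q$ the observations are independent. With $x=\vartheta a\zeta$, each term of $\log\Pi_\zeta$ has mean
$$E\{(1+x)\log(1+x)\}\le(1+C\varepsilon)\vartheta^2/2,$$
variance at most $C\tau^2$, and absolute value at most $C\varepsilon$. By (5), outside an event of $Q$-probability at most $n^{-21}$,
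$$\log\Pi_\zeta\le(1+C\varepsilon)(1-C_0\varepsilon)^2\log p+C\varepsilon\log p .$$
The constants $C$ here do not depend on $C_0$. Choose $C_0$ so that the right side is at most $\log\Lambda$, where $\Lambda=pn^{-20}$. Then
$$E\{\Pi_\zeta I(\Pi_\zeta>\Lambda)\}\le n^{-21},\qquad P(\max_\zeta\Pi_\zeta>\Lambda)\le2pn^{-21}/\Lambda=2/n. \tag{8}$$

*Step 2: a law of large numbers.* We claim that for deterministic numbers $c_\zeta\in[-1,1]$,
$$E\big|\operatorname{av}_\zeta c_\zeta(\Pi_\zeta-1)\big|\le Cn^{-3}. \tag{9}$$
By splitting into positive and negative parts, we may assume $c_\zeta\ge0$. Let $\widetilde\Pi_\zeta=\Pi_\zeta I(\Pi_\zeta\le\Lambda)$. If $\zeta=\pm Z_k$, $\zeta'=\pm Z_l$ and $|M_{kl}|\le n^{-7}$, then positivity gives
$$E(\widetilde\Pi_\zeta\widetilde\Pi_{\zeta'})\le E(\Pi_\zeta\Pi_{\zeta'})=(1\pm\vartheta^2M_{kl})^n\le1+2n^{-6}.$$
By (8), the covariance of this pair is at most $Cn^{-6}$. By (7), each $\zeta$ has at most $Cn^{14}$ other partners $\zeta'$, and for those the covariance is at most $\Lambda$. Hence
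$$\operatorname{Var}(\operatorname{av}_\zeta c_\zeta\widetilde\Pi_\zeta)\le Cn^{-6}+Cn^{14}\Lambda/p\le Cn^{-6}.$$
Together with (8), this proves (9).

*Step 3: approximate interpolation.* Set
$$u_k=\frac{\Pi_{Z_k}-\Pi_{-Z_k}}{2|\mathcal T|\vartheta}\quad(k\in\mathcal T),$$
and $u_k=0$ otherwise. By (8) and (9), with probability at least $1-C/n$ we have $\|u\|_1\le(1+n^{-1})/\vartheta$ and $\|u\|_\infty\le\Lambda/(p\vartheta)$. Since $\vartheta^{-1}\le\sqrt n$, it follows that $\tau\|u\|_1\le1+C\varepsilon$ and $\|u\|_2\le n^{-2}$.

Let $\Pi_\zeta^{(i)}$ be the product with factor $i$ omitted. Then
$$Z_i^Tu=\vartheta^{-1}\operatorname{av}_\zeta\{(\zeta_i+\vartheta a_i\zeta_i^2)\Pi_\zeta^{(i)}\}.$$
Given observation $i$, the coefficients $\zeta_i+\vartheta a_i\zeta_i^2$ are fixed and bounded by $2K$. Their average is $\vartheta a_i\operatorname{av}_\zeta\zeta_i^2$, and (C2) gives $E(\operatorname{av}_\zeta\zeta_i^2-1)^2\le C/p$. Applying (9) conditionally, we find that $e_i=a_i-Z_i^Tu$ satisfies $E|e_i|\le Cn^{-5/2}$. So $\|e\|_2\le1$ with probability at least $1-C/n$.

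*Step 4: exact interpolation.* Let $\mathcal Z$ be the $n\times p$ matrix whose rows are the $Z_i$ with the intercept coordinate removed. Conditions (C1) and (C2) give $E\|\mathcal Z\mathcal Z^T/p-I\|_F^2\le Cn^2/p$. Thus $\mathcal Z\mathcal Z^T\succeq(p/2)I$ with probability at least $1-C/n$. The vector $u'=\mathcal Z^T(\mathcal Z\mathcal Z^T)^{-1}e$ then satisfies $\mathcal Zu'=e$, $\|u'\|_2\le\sqrt{2/p}$ and $\|u'\|_1\le\sqrt2$. Adding $u'$ to the slopes of $u$ gives $\bar u$. ∎

**Proof of Lemma 3.** The features that carry $u$ have nearly maximal scores $|g_k|$. Such scores use up almost all the deviation that a union bound permits for those features. We show that too little remains for the sample to hide the variance of $Z^Tu$. Put
$$\theta=\sqrt\varepsilon,\qquad w=\tau/\theta,\qquad w'=\tau/\theta^2,\qquad t=\theta^{-11/20},\qquad\gamma=\theta^{3/2}/t^2 .$$
Note that $w\le w'\le1$.

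*Step 1: a uniform inequality.* Let $U$ and $U'$ be finite lists of signed features $\pm Z_k$, $0\le k\le p$, with repetitions allowed. Define the following functions of one observation:
$$W=w\sum_{\zeta\in U}\zeta+w'\sum_{\zeta\in U'}\zeta,\qquad D=w^2\sum_{\zeta\in U}\zeta^2+w'^2\sum_{\zeta\in U'}\zeta^2,$$
$$R=\min\{(W-\sigma a)^2,t^2\}-\min(D,t^2),$$
$$\psi=\sum_{\zeta\in U}\log(1+\tau a\zeta)+\log(1-\gamma I_{\mathcal B}R).$$
The weights $\frac14(4p+4)^{-|U|-|U'|}$ sum to one over all pairs of lists. Apply Markov's inequality to $\exp(nP_n\psi)$ and take a union bound with these weights. With probability at least $1-1/n$, all pairs satisfy
$$P_n\psi-(|U|+|U'|)(1+C\varepsilon)\frac{\tau^2}2-\frac{\log(4n)}n\le\log Ee^\psi\le Ee^\psi-1. \tag{10}$$
From now on, fix a sample for which (10) and Lemma 8 hold, and fix any $u$ as in the lemma.

*Step 2: random lists adapted to $u$.* Let $\tau'=(1+C\varepsilon)\tau$ be the bound on $\|g\|_\infty$ from Lemma 8. By (3),
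$$\sum_{k\ge1}(\tau'|u_k|-g_ku_k)\le C\varepsilon,$$
and every term is nonnegative. A term is at least $\eta_0\tau|u_k|$ if $k\notin\mathcal A$ or $g_ku_k\le0$. Also $\sum_k|u_k|I(|u_k|>w)\le1/w$.

Let $S=\{k\in\mathcal A:g_ku_k>0,\ |u_k|\le w\}$. Let $v$ be the restriction of $u$ to $S$, and let $v'=u-v$. The preceding observations give
$$\tau\|v\|_1\le C,\qquad\tau\|v'\|_1\le C\theta,\qquad\sum_{k\in S}|u_k|(\tau-|g_k|)\le C\varepsilon. \tag{11}$$

Put $\zeta_k=\operatorname{sign}(u_k)Z_k$. For $k\in S$, include $\zeta_k$ in $U$ with probability $\pi_k=|u_k|/w$. For $k\notin S$, include $\zeta_k$ in $U'$ a Poisson number of times, with mean $|u_k|/w'$. Make these choices independently, and write $E_\circ$ for expectation over them. With
$$f=Z^Tu,\qquad\Delta=\sum_{k\in S}u_k^2Z_k^2\le K^2,$$
we have at every observation
$$E_\circ W=f,\qquad E_\circ D-\operatorname{Var}_\circ W=\Delta. \tag{12}$$

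By (11), $E_\circ D\le C/\theta$. The Bernoulli and Poisson moment generating functions therefore give
$$E_\circ\exp(\sqrt\theta\,|W-E_\circ W|)\le C,\qquad E_\circ e^{\theta D}\le C .$$
Since $t\sqrt\theta=\theta^{-1/20}$, it follows for small $\varepsilon_0$ that
$$E_\circ\{(W-E_\circ W)^2I(|W-E_\circ W|>t/2)\}\le\theta,\qquad E_\circ(D-t^2)_+\le\theta. \tag{13}$$
These bounds remain true if each $\pi_k$ is replaced by a probability that is at most $2\pi_k$. We now average (10) over the random lists.

*Step 3: the left side of (10).* For $k\in S$, Lemma 8 gives
$$P_n\log(1+\tau a\zeta_k)\ge\tau|g_k|-(1+C\varepsilon)\tau^2/2 .$$
Since $\tau\pi_k=\theta|u_k|$, the first sum in $\psi$ and the term containing $|U|$ together contribute at least
$$-\theta\sum_{k\in S}|u_k|(\tau-|g_k|)-C\varepsilon\theta\tau\|v\|_1\ge-C\theta^3 .$$
Also $\tau^2E_\circ|U'|=\theta^2\tau\|v'\|_1\le C\theta^3$, and $\log(4n)/n\le\theta^3$.

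The function $x\mapsto\min(x^2,t^2)$ is $2t$-Lipschitz, so (12) and (13) give
$$E_\circ R\le-\Delta+\theta+2t|f-\sigma a| .$$
Moreover, $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $\gamma^2R^2\le\theta^3$. Using (3), Lemma 8(b) and $t\varepsilon\le\theta$, we conclude that the averaged left side of (10) is at least
$$\gamma E(I_{\mathcal B}\Delta)-C\gamma\theta-C\theta^3. \tag{14}$$

*Step 4: the right side of (10).* Fix a new observation. Then
$$N:=E_\circ\prod_{\zeta\in U}(1+\tau a\zeta)=\prod_{k\in S}(1+\theta au_kZ_k),\qquad E_\circ e^\psi=N(1-\gamma I_{\mathcal B}E_\bullet R).$$
Here $E_\bullet$ refers to independent choices in which the law of $U'$ is unchanged and $\pi_k$ is replaced by
$$\pi_k^\bullet=\frac{\pi_k(1+\tau a\zeta_k)}{1+\pi_k\tau a\zeta_k}.$$

Each term $\theta au_kZ_k$ is $O(\varepsilon)$, so
$$\log N=\theta aZ^Tv-\tfrac12\theta^2a^2\Delta+O(\varepsilon\theta^2a^2).$$
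In particular, $|\log N|\le C\theta\{a^2+(Z^Tv)^2\}$, and the variable in braces has bounded sub-exponential norm. Expanding the exponential and using $E(aZ)=0$ gives $E(N-1)^2\le C\theta^2$ and
$$EN=1+\frac{\theta^2}2\sum_{k\ne l\in S}u_ku_lM_{kl}+O(\theta^3)=1+O(\theta^3). \tag{15}$$
The last equality holds because Lemma 8(c) bounds the double sum by $\|v\|_1^2/n^2\le C/n$.

Now suppose that the observation lies in $\mathcal B$, so that $|a|\le C$. Then
$$\pi_k^\bullet-\pi_k=\pi_k\tau a\zeta_k\{1+O(\pi_k)\}.$$
Put $m=E_\bullet W-\sigma a$. Since $\tau\sum_{k\in S}|u_k|\pi_k\le\theta$, we obtain
$$m=f+a\Big(\tau\sum_{k\in S}|u_k|Z_k^2-\sigma\Big)+O(\theta),\qquad E_\bullet D-\operatorname{Var}_\bullet W=\Delta+O(\tau). \tag{16}$$
If $|m|\le t/2$, then (13), applied to $E_\bullet$, gives $E_\bullet R=m^2-\Delta+O(\theta)$. If $|m|>t/2$, then $|E_\bullet R-m^2+\Delta|\le Cm^2$.

We have $|m|\le|f|+C$, and $f$ is sub-Gaussian because $\|u\|_2\le1$. Hence $I_{\mathcal B}(E_\bullet R-m^2+\Delta)$ has $L_2$ norm $O(\theta)$, and $I_{\mathcal B}m^2$ has bounded $L_2$ norm. By (C2), the sum $\tau\sum_{k\in S}|u_k|Z_k^2$ in (16) is within $C\tau$ of $\tau\|v\|_1$ in $L_2$. The Cauchy–Schwarz inequality and the bound on $E(N-1)^2$ now give
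$$E(NI_{\mathcal B}E_\bullet R)=V-E(I_{\mathcal B}\Delta)+O(\theta),$$
where
$$V=E\big[I_{\mathcal B}\{f+(\tau\|v\|_1-\sigma)a\}^2\big].$$
With (15), the averaged right side of (10) is at most
$$-\gamma V+\gamma E(I_{\mathcal B}\Delta)+C\gamma\theta+C\theta^3. \tag{17}$$

*Step 5: conclusion.* Comparing (14) and (17) yields
$$V\le C\theta+C\theta^3/\gamma\le C\theta^{2/5}=C\varepsilon^{1/5}.$$
By (P2), $\|u\|_2^2+(\tau\|v\|_1-\sigma)^2\le C\varepsilon^{1/5}$. Finally, $\tau\|u_-\|_1$ differs from $\tau\|v\|_1$ by at most $C\theta$, by (11). ∎

**Proof of Theorem 4.** We work on the events of Lemmas 2, 3 and 8. Since $\tau/\lambda=h/\sigma$, writing $x=1-Z^T\beta$ gives the identity
$$J_\lambda(\beta)-P_na=\underbrace{P_n\{(h/\sigma-a)x_++a(-x)_+\}}_{G_1(\beta)}+\underbrace{\tau\|\beta_-\|_1-g^T\beta}_{G_2(\beta)}. \tag{18}$$
The integrand of $G_1$ is nonnegative. By (6), it is at least $|x|/K$ on $\mathcal B$.

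Let $\bar\beta=\beta_h+\sigma\bar u$, with $\bar u$ from Lemma 2. At $\bar\beta$ we have $x_i=r_i-\chi_h(r_i)$. This is positive only if $a_i=h/\sigma$, and negative only if $a_i=0$. Hence $G_1(\bar\beta)=0$. Lemmas 2 and 8 and condition (C4) give
$$G_2(\bar\beta)\le C\tau\|\beta_h\|_1+\sigma(1+C\varepsilon)-\sigma P_na^2\le C\varepsilon .$$
Thus $J_\lambda(\bar\beta)\le P_na+C\varepsilon\le C$.

Let $\beta$ be any point on the segment from $\bar\beta$ to $\widehat\beta$ for which $u=\beta-\beta_h$ satisfies $\|u\|_2\le1$. By convexity, $J_\lambda(\beta)\le P_na+C\varepsilon$. In particular, $\tau\|\beta_-\|_1\le C$. Since also $|\beta_0|\le C$, Lemma 8(a) gives $G_2(\beta)\ge-C\varepsilon$. It follows from (18) that both $G_1(\beta)$ and $G_2(\beta)$ are at most $C\varepsilon$.

On $\mathcal B$ we have $x=\sigma a-Z^Tu$. Moreover, $|G_2(u)-G_2(\beta)|\le C\tau\|\beta_h\|_1\le C\varepsilon$. So $u$ satisfies (3), with $C_1$ depending only on $K$. Lemma 3 gives $\|u\|_2\le C\varepsilon^{1/10}<1$.

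The segment starts within distance $1/n$ of $\beta_h$ and, as just shown, contains no point at distance exactly $1$. Therefore $\|\widehat\beta-\beta_h\|_2<1$, and Lemma 3 applies to $\widehat\beta-\beta_h$ itself. This proves the first two bounds. The third follows from
$$c\le\tau\|\widehat\beta\|_1\le\varepsilon+\tau\|\widehat\beta\|_0^{1/2}\|\widehat\beta-\beta_h\|_2 .\qquad∎$$

**Proof of Theorem 5.** Define $r^*$ and $\alpha^*$ as in the proof of Lemma 1.

(a) The variable $\alpha^*/\sqrt{L^*}$ satisfies (P1) with $\varepsilon=\tau+\sqrt{\log n/\log p}$. If $c_\eta$ is small, Lemma 8(a) gives
$$\|P_n(\alpha^*Z)\|_\infty\le(1+C\varepsilon)\lambda_c\le(1-\eta/3)\lambda .$$
Let $T_+$ consist of $0$ and the support of $\beta^*$. If $J_\lambda(\beta^*+v)\le J_\lambda(\beta^*)$, convexity of the hinge loss gives
$$-(1-\eta/3)\|v\|_1\le2\|v_{T_+}\|_1-\|v\|_1 .$$
Hence $\|v\|_1\le6\eta^{-1}\sqrt{q+1}\,\|v\|_2$.

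Put $\rho=C_\eta\lambda\sqrt q$, which is at most $K^{-1}$ for small $c_\eta$, and put $\rho_1=6\eta^{-1}\sqrt{q+1}\,\rho$. Symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-1/n$,
$$\sup_{\|v\|_1\le\rho_1}\big|(P_n-E)\{(r^*-Z^Tv)_+-r^*_+\}\big|\le C\rho_1\tau .$$
Suppose that $\|\widehat\beta(\lambda)-\beta^*\|_2>\rho$. Apply these bounds and (4) to the point at distance $\rho$ from $\beta^*$ on the segment joining the two vectors. This gives $\rho^2/K\le C\rho_1\tau+\lambda\sqrt q\,\rho$. Since $\tau\le\sqrt K\lambda$, that is impossible for large $C_\eta$.

(b) By Theorem 4, it suffices to show that $\delta=\|\beta_h-\beta^*\|_2$ is at least $c$. We may assume $\delta\le1$.

By (2), $E\{\chi_h(r)(r-1)\}=0$. Since $\chi_h$ is $1$-Lipschitz, (C1) then gives $E\{\chi_h(r^*)(r^*-1)\}\le C\delta$. Define the $2$-Lipschitz function
$$\varphi(x)=\min\{x_+,(h-x)_+,|x-1|,1\}^2 .$$
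Since $E\{\alpha^*(r^*-1)\}=0$, we have
$$E\{\chi_h(r^*)(r^*-1)\}=E\big[\alpha^*\{\chi_h(r^*)-\chi_h(1)\}(r^*-1)\big]\ge E\varphi(r^*)\ge E\varphi(r)-C\delta .$$
On $\mathcal B$, $\varphi(r)\ge K^{-4}(Z^T\beta_h)^2$. So (C3) gives $E\varphi(r)\ge K^{-5}\|\beta_h\|_2^2$, and therefore $\|\beta_h\|_2^2\le C\delta$. As $\|\beta_h\|_2\ge K^{-1}-\delta$, this forces $\delta\ge c$. ∎

**Proof of Corollary 6.** The variable $r=1-Z^T\beta^\circ$ lies in $[K^{-1},2]$, and $E(rZ)=E\{(Y-X^T\beta^\circ)X\}=0$. So we may take $\beta_\infty=\beta^\circ$, and $\mathcal B$ has probability one. Moreover,
$$E(Z^Tv-b)^2=E\{X^T(v-b\beta^\circ)\}^2+b^2Er^2\ge K^{-1}\|v-b\beta^\circ\|_2^2+K^{-2}b^2 .$$
Since $\|\beta^\circ\|_2^2\le K$, condition (C3) holds with a larger constant, and Theorem 4 applies. If $E(Y\mid X)=X^T\beta^\circ$, the excess error of $\operatorname{sign}(X^T\beta)$ is at most $E|X^T(\beta-\beta^\circ)|\le C\|\beta-\beta^\circ\|_2$. ∎

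**Proof of Corollary 7.** Take $Z=X$, $\sigma^2=E\xi^2$ and $a=\xi/\sigma$, and let $\mathcal B$ be the whole sample space. Then (P1) and (P2) hold. By Lemma 2, $\bar\beta=\beta^\circ+\sigma\bar u$ interpolates the data and satisfies $\tau\|\bar\beta_-\|_1\le\sigma+C\varepsilon$.

Let $\beta^\circ+u$ lie on the segment from $\bar\beta$ to a minimal solution. Then $Z_i^Tu=\sigma a_i$ for all $i$, and $\tau\|u_-\|_1\le\sigma+C\varepsilon$. By Lemma 8(b), $u$ satisfies (3). The segment argument in the proof of Theorem 4 finishes the proof. ∎

## Appendix B: Discussion of the Regularity Conditions

Conditions (C1) and (C2) hold for bounded, centered features of unit variance whose dependency graph has bounded degree. To see this, split the features into a bounded number of independent families and apply Hoeffding's inequality to each family.

We next give a class of models in which (C3) holds at every subcritical level. Fix $q$, put $T=\{1,\dots,q\}$, and let the law of $(X_T,Y)$ be independent of $n$. Assume the following.

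- The vector $X_T$ is bounded and has class-conditional densities with a common support.
- The pairs $(X_T,Y)$ and $(-X_T,-Y)$ have the same law.
- The vector $X_N$ of the remaining features is centered and independent of $(X_T,Y)$. It satisfies (C1) and (C2), and its covariance matrix is at least $K^{-1}I$.

By Jensen's inequality and symmetry, $\beta^*$ and $\beta_h$ can be taken to be independent of $n$, supported on $T$, and with zero intercept. Suppose that $\beta^*\ne0$, so that $P(Z^T\beta^*=1)=0$.

Fix $\kappa\in[0,\sqrt{L^*})$, and use Lemma 1 to choose $h$ with $\lambda(h)=\kappa\tau$. We claim that $P(0<r<h)>0$. For $h=\infty$ this follows from the common support. For finite $h$, if the claim failed, then $\chi_h(r)/h=I(r>0)$ almost surely. By (2), $\beta_h$ would then minimize $L$, and we would have $\kappa^2=P(r>0)=L^*$, a contradiction.

By symmetry, $r$ is independent of $Y$. So for large $K$, both classes give positive probability to $\mathcal B$. If $Y(v_0+X_T^Tv_T)=b$ almost surely on $\mathcal B$, the existence of densities forces $v_T=0$, and the presence of both classes then forces $v_0=b=0$. Thus the quadratic form in (C3) is positive definite in the $q+2$ variables $(v_0,v_T,b)$. The remaining coordinates add $P(\mathcal B)E(X_N^Tv_N)^2$, with no cross terms. This proves (C3), with a constant that does not depend on $n$ or $p$.

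For (4), assume in addition the conditions customary in fixed dimension (Koo et al., 2008). The hinge risk in the variables $(\beta_0,\beta_T)$ has a positive definite Hessian at $\beta^*$, and in each class the density of $r^*$ is bounded below near $0$. Write $v=v^{(1)}+v^{(2)}$, where $v^{(2)}$ is the part on $N$, and put $F(v)=L(\beta^*+v)-L^*$. For small $v$, Jensen's inequality and the Hessian condition give
$$F(v)\ge F(v^{(1)})\ge c\|v^{(1)}\|_2^2 .$$
The density bound and (C1) give
$$F(v^{(2)}/2)\ge cE\min\{(X_N^Tv_N)^2,1\}\ge c\|v^{(2)}\|_2^2 .$$
By convexity,
$$F(v)\ge2F(v^{(2)}/2)-F(-v^{(1)})\ge c\|v^{(2)}\|_2^2-C\|v^{(1)}\|_2^2 .$$
The first and last of these three bounds together imply (4).

Consequently, in these models with $\log n\ll\log p\ll n$ and fixed $\kappa\ge0$, the estimator $\widehat\beta(\kappa\tau)$ converges in probability to $\beta^*$ at the near-oracle rate if $\kappa^2>L^*$. If $\kappa^2<L^*$, it converges in probability to $\beta_h\ne\beta^*$.
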